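\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\J}{\mathcal J}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}

\title{Admissible Solutions for Resilient Finite-Time Consensus: Well-Posedness and Exact Settling Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In signum-based resilient consensus, each agent moves its scalar state at full speed in the direction of a trimmed sum of output differences. The standard solution concepts fail for this protocol. Carath\'eodory solutions need not exist, and on some networks one adversary makes every Filippov solution diverge. We introduce an entropy-type admissibility condition that removes both defects. If the output map has a positive, locally Lipschitz derivative, there is exactly one admissible solution for every digraph, initial state and measurable Byzantine signal. It depends monotonically and continuously on the data. It is the limit of all non-overshooting implementations, whether smoothed, sampled or delayed, whose received adversarial signals converge in measure. Among analytic output maps, the condition on the derivative is also necessary. On a fixed digraph with $F$-local adversaries, under a necessary and sufficient graph condition, the agents reach their consensus value in exactly the least time allowed by the speed limit. With output maps as above, every consensus value that adaptive or non-measurable attacks can produce in the fast-sampling limit is also produced by a constant signal.
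\end{abstract}

\section{Introduction}

Resilient consensus asks the normal agents of a network to agree on a value within the range of their initial states while other agents send arbitrary data. The standard tool is the family of Mean-Subsequence-Reduced algorithms, in which each agent discards the most extreme values it receives \cite{leblanc,vaidya}. In continuous time, Lipschitz versions of these algorithms converge asymptotically \cite{leblancct,angeli}, and self-triggered versions reach approximate agreement \cite{senejohnny}.

Usevitch and Panagou \cite{up} proposed the Finite-Time Resilient Consensus Protocol (FTRC-P), which applies a sign function to the trimmed sum. They allowed measurable adversarial signals with no dwell time, and derived a settling-time bound that is the same for all $(2F+1)$-robust networks. They identified existence and uniqueness of solutions as a basic difficulty of the subject, and they asked what happens when the signals are not measurable.

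These matters remained unresolved. Existence is obtained in \cite{up} for a differential inclusion that only bounds the speed, whereas the convergence argument uses the pointwise value of the control. That argument therefore concerns Carath\'eodory solutions, which may not exist. Filippov solutions exist but can be unsafe. Even for the fault-free signum protocol of Cort\'es \cite{cortes}, they are nonunique and can drift along the consensus line \cite{wei1,wei2}. The remedy in \cite{wei2} is to give one agent a different, Lipschitz feedback. Recent work on digraphs \cite{li} treats a protocol with one sign per edge and also uses Filippov solutions.

General sliding-mode theory does not fill the gap. The equivalent control method \cite{utkin} requires smooth switching surfaces and an invertible matrix. Here the surfaces are nonsmooth, the adversary moves them measurably in time, and the matrix can be a singular Laplacian. Moreover, motion along an intersection of switching surfaces generally depends on how the switches are implemented \cite{alexander}.

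We show that for consensus protocols this dependence disappears once agents are prevented from overshooting the values they retain. Throughout, states are scalar and agents transmit them through a continuous, strictly increasing output map $g$. The contributions are as follows:
\begin{itemize}
\item We define admissible solutions and prove that they exist on every digraph for all measurable adversarial signals. If $g'$ is positive and locally Lipschitz, they are unique and obey a comparison principle, and all non-overshooting implementations whose signals converge in measure converge to them. This holds for a class containing the FTRC-P and the protocol of \cite{cortes} on weighted, switching digraphs.
\item For analytic $g$, we prove that uniqueness holds for all networks and measurable signals if and only if $g'$ has no zero.
\item For the FTRC-P on a fixed digraph with $F$-local adversaries, we give the necessary and sufficient condition for finite-time consensus and the exact settling time of every admissible solution.
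\item We extend this guarantee to limits of implementations under arbitrary signals, measurable or not. Under the condition on $g'$, constant attacks attain all possible consensus values and settling times.
\end{itemize}

The approach is modeled on entropy solutions of conservation laws \cite{kruzkov} and on the derivation of convergence from a comparison principle in \cite{barles}. One step of our comparison proof selects the highest point among the maximizers of a difference, a device familiar from elliptic equations on graphs \cite{manfredi}. Our graph condition is the $F$-local form of the condition in \cite{vaidya,tseng}, and the settling-time proof refines the max--min argument of \cite{up}.

Section \ref{sec:form} formulates the problem and defines admissible solutions. Section \ref{sec:main} states the results, Section \ref{sec:ex} works out two examples, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

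\section{Notation and Problem Formulation}
\label{sec:form}

Let $\D=(\V,\mathcal E)$ be a finite digraph. Agent $i$ has the set of in-neighbors $\V_i$, with $i\notin\V_i$, and $\J_i=\V_i\cup\{i\}$. The digraph is \emph{$r$-robust} if, of any two disjoint nonempty sets of agents, one has a member with at least $r$ in-neighbors outside that set \cite{leblanc}. The complete digraph on $n$ agents is $K_n$. Inequalities between vectors are componentwise, $\one_U$ is the indicator vector of $U$, and $\sign(0)=0$.

Fix a speed $\alpha>0$. A \emph{path} is a vector function on $[0,\infty)$ or $[0,T]$ with $\alpha$-Lipschitz components. We often use the following fact: if $f_1\le f_2$ are differentiable and equal at an interior time, then their derivatives agree at that time.

\subsection{Problem Formulation}

The agents are divided into a nonempty normal set $\N$ and an adversarial set $\A$. The set $\A$ is \emph{$F$-local} if $|\V_i\cap\A|\le F$ for all $i\in\N$. Normal agent $j$ has a state $x_j\in\R$ and transmits $g(x_j)$, where $g:\R\to\R$ is continuous and strictly increasing. Discontinuous maps $g$, which \cite{up} permits, are not treated here. Results that need the next assumption say so.

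\begin{assume}\label{as:g}
The map $g$ is differentiable, and $g'$ is positive and locally Lipschitz.
\end{assume}

Adversary $j$ sends an arbitrary real number $a^i_j(t)$ to each normal out-neighbor $i$. The collection $a$ of these functions is the \emph{signal}. Agent $i\in\N$ forms the vector $d^i\in\R^{\J_i}$ given by
\begin{equation}\label{eq:d}
d^i_j=\begin{cases} g(x_j)-g(x_i), & j\in\N,\\ a^i_j(t)-g(x_i), & j\in\A.\end{cases}
\end{equation}
In the FTRC-P \cite{up}, the agent deletes the $F$ largest positive entries and the $F$ smallest negative entries, or all entries of that sign if there are fewer than $F$. With $h_i$ the sum of the remaining entries, it applies
\begin{equation}\label{eq:sys}
\dot x_i=\alpha\sign(h_i),\qquad i\in\N .
\end{equation}

We work with a larger class of functions $h_i$. A \emph{selector} is a function $p:\R^{\J_i}\to\R$ built from the coordinates by finitely many maxima and minima. A \emph{selector protocol} is a system \eqref{eq:sys} with
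\begin{equation}\label{eq:h}
h_i=\sum_{p}w_{ip}(t)\,p(d^i),
\end{equation}
where the sum is finite and the weights $w_{ip}(t)\ge0$ are measurable. Selector $p$ is \emph{active} for $i$ at time $t$ if $w_{ip}(t)>0$.

The FTRC-P has unit weights on the selectors
\begin{equation}\label{eq:ftrc}
\begin{aligned}
&\max\{d_i,\ k\text{th largest of }(d_j)_{j\in\V_i}\},\\
&\min\{d_i,\ k\text{th smallest of }(d_j)_{j\in\V_i}\},
\end{aligned}
\end{equation}
for $F<k\le|\V_i|$; recall that $d^i_i=0$. The coordinate selectors give $h_i=\sum_j w_{ij}(t)d^i_j$. Medians and trimmed midpoints are also included. Switching digraphs are modeled by switching the weights.

Selectors are continuous and nondecreasing, and they commute with any nondecreasing scalar map applied to all coordinates. Call $U\subseteq\J_i$ \emph{decisive} for $p$ if $p(\one_U)=1$. Supersets of decisive sets are decisive. Applying the indicators of $[c,\infty)$ and $(c,\infty)$ gives
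\begin{equation}\label{eq:dec}
\begin{aligned}
p(d)\ge c&\iff\{j:d_j\ge c\}\text{ is decisive},\\
p(d)> c&\iff\{j:d_j> c\}\text{ is decisive}.
\end{aligned}
\end{equation}
For the FTRC-P, a set $U\subseteq\V_i$ is decisive for some active selector if and only if $|U|\ge F+1$.

Write $M(x)=\max_{i\in\N}x_i$, $m(x)=\min_{i\in\N}x_i$ and $V=M-m$. Their initial values are $M_0$, $m_0$ and $V_0$. As in \cite{up}, \emph{Finite-Time Resilient Consensus} (FTRC) means that all normal states remain in $[m_0,M_0]$, and that $V=0$ after a time depending only on the initial state.

\begin{problem}
Find a notion of solution of \eqref{eq:sys} that exists, is unique, and describes the limit of implementations. Determine when these solutions achieve FTRC and what the adversaries can do to them.
\end{problem}

\subsection{Justification for a New Solution Concept}

A Carath\'eodory solution is a path satisfying \eqref{eq:sys} almost everywhere (a.e.). A Filippov solution of $\dot x=f(t,x)$ satisfies, a.e.,
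\[
\dot x\in\bigcap_{r>0}\ \bigcap_{Z\text{ null}}\overline{\mathrm{co}}\,f\big(t,B(x,r)\setminus Z\big),
\]
where $B(x,r)$ is the ball of radius $r$ about $x$ \cite{filippov}. Neither notion is adequate.

\begin{proposition}\label{prop:fail}
Consider the FTRC-P with $g(x)=x$, $\alpha=1$, $F=1$ and one adversary.
\begin{itemize}
\item[(a)] On the $3$-robust digraph $K_5$, some initial state and constant signal admit no Carath\'eodory solution on any interval $[0,t_0]$, $t_0>0$.
\item[(b)] On $K_5$, the path $x(t)=-(t/2)\one$ is a Filippov solution for some continuous signal.
\item[(c)] On $K_4$, for every initial state there is a continuous signal under which every Filippov solution has $\sum_{i\in\N}x_i(t)\to-\infty$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix Section \ref{pf:fail}.\end{proof}

We will see that the FTRC-P with sampled communication is safe on $K_4$. By (c), its limit cannot be found by choosing among Filippov solutions.

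\subsection{Admissible Solutions and Implementations}

The missing principle is that a group of coincident agents cannot lift itself. It can rise only with enough support from outside the group.

\begin{define}\label{def:cap}
Fix a time, a state and the value of the signal. Let $S\subseteq\N$ be a nonempty set of agents with equal states. The set $S$ is \emph{capped} if, for every $i\in S$ and every selector active for $i$,
\[
\{j\in\J_i\setminus S: d^i_j\ge0\}\quad\text{is not decisive.}
\]
It is \emph{floored} if, for every $i\in S$ and every selector active for $i$,
\[
(S\cap\J_i)\cup\{j\in\J_i: d^i_j>0\}\quad\text{is decisive.}
\]
\end{define}

For the FTRC-P, $S$ is capped when each member receives from outside $S$ at most $F$ values greater than or equal to its own. It is floored when each member receives from outside $S$ at most $F$ values less than or equal to its own.

\begin{define}\label{def:adm}
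A path $x$ is a \emph{subsolution} for the signal $a$ if at almost every time:
\begin{itemize}
\item[(S1)] $\dot x_i=-\alpha$ for every $i$ with $h_i<0$;
\item[(S2)] $\dot x_i\le0$ for every member $i$ of a capped set.
\end{itemize}
It is a \emph{supersolution} if, at almost every time, $\dot x_i=\alpha$ whenever $h_i>0$, and $\dot x_i\ge0$ for every member of a floored set. It is an \emph{admissible solution} if it is both.
\end{define}

By \eqref{eq:dec}, members of capped sets have $h_i\le0$ and members of floored sets have $h_i\ge0$. Hence every Carath\'eodory solution is admissible.

The reflection $x\mapsto-x$, $a\mapsto-a$, $g\mapsto-g(-\,\cdot)$, $p\mapsto-p(-\,\cdot)$ exchanges capped with floored sets and subsolutions with supersolutions. It preserves the family \eqref{eq:ftrc}. We therefore prove only one of each pair of mirrored statements.

\begin{define}\label{def:impl}
Let $\eps>0$. A path $x$, extended by $x(t)=x(0)$ for $t<0$, is an \emph{$\eps$-implementation} with signal $a$ if the following holds for almost every $t$ and each $i\in\N$. There are times $s_j\in[t-\eps,t]$, $j\in\V_i\cap\N$, such that the vector $\tilde d^i$ obtained from \eqref{eq:d} by replacing $x_j(t)$ with $x_j(s_j)$, and the corresponding sum $\tilde h_i$ in \eqref{eq:h}, satisfy:
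\begin{itemize}
\item[(I1)] If $|\tilde h_i|>\eps$, then $|\dot x_i-\alpha\sign(\tilde h_i)|\le\eps$.
\item[(I2)] If $\dot x_i>0$, then $p(\tilde d^i)>0$ for some active $p$. If $\dot x_i<0$, then $p(\tilde d^i)<0$ for some active $p$.
\end{itemize}
\end{define}

Here $a^i_j(t)$ is the value from $j$ that agent $i$ is using at time $t$. Condition (I2) is what we call \emph{non-overshooting}: an agent moves only toward some value that it retains. There are two main examples.

\emph{Boundary layer.} Replace $\sign(h_i)$ by $\max\{-1,\min\{1,h_i/\eps\}\}$. For a measurable signal, the right-hand side is bounded, measurable in $t$ and continuous in $x$. Solutions exist on $[0,\infty)$ by Carath\'eodory's theorem \cite{filippov}, and they are $\eps$-implementations.

\emph{Sampled communication.} Each link is refreshed at time $0$ and then at intervals of at most $\eps$, on its own locally finite schedule. Each agent applies the unmodified FTRC-P to the held values and its own current state. Between refreshes $h_i$ is continuous and nonincreasing in $x_i$, so the agent moves at speed $\alpha$ until $h_i=0$ and then rests. This defines an $\eps$-implementation for every adversarial behavior, including adaptive and non-measurable ones.

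\begin{remark}
Holding the \emph{control} over a sampling period $\tau$ can violate (I2), and this matters. On the directed cycle $\dot x_i=\alpha\sign(x_{i+1}-x_i)$ with three agents, one such step maps $(0,2,4)\alpha\tau/3$ to $(3,5,1)\alpha\tau/3$. This is a cyclic shift of the initial state translated by $\alpha\tau/3$, so the agents drift at average speed $\alpha/3$ for every $\tau$.
\end{remark}

\section{Main Results}
\label{sec:main}

The central result is a comparison principle. It needs no assumption on the digraph or on the number of adversaries.

\begin{theorem}\label{thm:comp}
Consider a selector protocol under Assumption \ref{as:g}. On $[0,T]$, let $x$ be a subsolution for $a$ and let $y$ be a supersolution for $b$. Let $\eta\ge0$ satisfy $g(x_i(0))-g(y_i(0))\le\eta$ for all $i$, and $a^i_j-b^i_j\le\eta$ a.e.\ for all $i,j$. Then
\begin{equation}\label{eq:comp}
g(x_i(t))-g(y_i(t))\le\eta\,e^{\alpha Lt},\quad i\in\N,\ t\in[0,T].
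\end{equation}
Here $L$ is a Lipschitz constant of $g'\circ g^{-1}$ on $g(K)$, where $K$ is a compact interval containing all states of both paths.
\end{theorem}
\begin{proof}See Appendix Section \ref{pf:comp}.\end{proof}

Taking $\eta=0$ shows that $x(0)\le y(0)$ and $a\le b$ imply $x\le y$. The next lemma shows that admissibility is inherited in the limit from (I1) and (I2). Its signals need not be measurable.

\begin{lemma}\label{lem:limit}
For a selector protocol, let $x^k$ be $\eps_k$-implementations with signals $a^k$, where $\eps_k\to0$ and $x^k\to x$ locally uniformly. If $\limsup_k a^k\le a$ a.e., then $x$ is a subsolution for $a$. If $\liminf_k a^k\ge a$ a.e., then $x$ is a supersolution for $a$.
\end{lemma}
\begin{proof}See Appendix Section \ref{pf:limit}.\end{proof}

Together these results give well-posedness.

\begin{theorem}\label{thm:wp}
Consider a selector protocol on any digraph, an initial state $x^0$ and a measurable signal $a$. An admissible solution $x$ with $x(0)=x^0$ exists on $[0,\infty)$. Under Assumption \ref{as:g}, the following also hold.
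\begin{itemize}
\item[(a)] The solution is unique and nondecreasing in $(x^0,a)$, and it depends continuously on them as in \eqref{eq:comp}. If $g(x)=x$ and $y$ is the solution for $(y^0,b)$, then for all $t$,
\[
\|x(t)-y(t)\|_\infty\le\max\{\|x^0-y^0\|_\infty,\|a-b\|_{L^\infty}\}.
\]
\item[(b)] Let $x^k$ be any $\eps_k$-implementations with $\eps_k\to0$, $x^k(0)\to x^0$, and measurable signals converging to $a$ in measure on bounded intervals. Then $x^k\to x$ locally uniformly.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix Section \ref{pf:wp}.\end{proof}

Part (b) applies to boundary layers for every measurable signal. It applies to sampled communication, with any schedules, whenever the signal is continuous at almost every time.

Uniqueness also determines a sliding velocity on intersections of any number of switching surfaces.

\begin{corollary}\label{cor:slide}
Consider a selector protocol with $g(x)=x$, constant weights and a constant signal. For every $x^0$ there are a unique vector $v$ and some $t_0>0$ such that the admissible solution from $x^0$ equals $x^0+tv$ on $[0,t_0]$.
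\end{corollary}
\begin{proof}See Appendix Section \ref{pf:wp}.\end{proof}

Strict monotonicity of $g$ is not enough for uniqueness. An adversary with no dwell time can exploit a single zero of $g'$.

\begin{theorem}\label{thm:sharp}
Let $g$ be real analytic and strictly increasing, and suppose that $g'$ has a zero. Then the FTRC-P on $K_5$ with $F=1$ and one adversary has two admissible solutions with the same initial state and the same bounded measurable signal. On an initial interval they are distinct Carath\'eodory solutions.
\end{theorem}
\begin{proof}See Appendix Section \ref{pf:sharp}.\end{proof}

For analytic $g$, Assumption \ref{as:g} is thus necessary and sufficient for uniqueness over all networks and measurable signals. The polynomial used in the simulations of \cite{up} has $g'(0)=0$ and falls under Theorem \ref{thm:sharp}.

We now turn to consensus. Call a nonempty set $Q\subseteq\N$ \emph{closed} if each of its members has at most $F$ normal in-neighbors outside $Q$. The relevant condition is
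\begin{equation}\label{eq:C}
\text{any two closed sets intersect.}\tag{C}
\end{equation}
If $\A$ is $F$-local, members of a closed set have at most $2F$ in-neighbors outside it. Hence $(2F+1)$-robustness implies \eqref{eq:C}. The converse fails for $K_4$ with $F=1$ and one adversary.

\begin{theorem}\label{thm:time}
Consider the FTRC-P on a fixed digraph with $\A$ $F$-local.
\begin{itemize}
\item[(a)] Suppose \eqref{eq:C} holds. Let $x$ be a path on $[0,\infty)$ that is a subsolution for some signal and a supersolution for some possibly different signal. Then $M(x(t))$ is nonincreasing and $m(x(t))$ is nondecreasing. The agents reach a common value $c$ and stay there, and the first time of agreement is exactly
\begin{equation}\label{eq:T}
T=\frac{\max\{M_0-c,\ c-m_0\}}{\alpha}.
\end{equation}
Moreover $V(x(t))\le\max\{V_0-\alpha t,0\}$. In particular, all admissible solutions achieve FTRC.
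\item[(b)] If \eqref{eq:C} fails, some admissible solution for a constant signal never reaches agreement.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix Section \ref{pf:time}.\end{proof}

The time \eqref{eq:T} is what the farthest agent would need if it knew $c$ from the start. The adversaries can therefore affect the settling time only through the meeting point. The bound $T\le V_0/\alpha$ is the one stated in \cite{up}, and the fault-free undirected case, with $c=(M_0+m_0)/2$, goes back to \cite{cortes}.

The last theorem removes all assumptions on the signals. A \emph{limit trajectory} is a locally uniform limit of $\eps_k$-implementations with $\eps_k\to0$. Their signals are arbitrary and may be unrelated for different $k$.

\begin{theorem}\label{thm:any}
Consider the FTRC-P on a fixed digraph with $\A$ $F$-local, and suppose \eqref{eq:C} holds. Fix an initial state $x^0$.
\begin{itemize}
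\item[(a)] Every limit trajectory from $x^0$ satisfies the conclusions of Theorem \ref{thm:time}(a). For each $\eta>0$ there is $\eps>0$ such that every $\eps$-implementation from $x^0$, with any signal, stays in $[m_0,M_0]^{\N}$ and satisfies
\[
V(x(t))\le\max\{V_0-\alpha t,0\}+\eta\quad\text{for all }t\ge0.
\]
\item[(b)] Let Assumption \ref{as:g} hold. For $\theta\in[m_0,M_0]$, let $x^\theta$ be the admissible solution from $x^0$ when all adversaries constantly send $g(\theta)$, and let $c(\theta)$ be its consensus value. Every limit trajectory $x$ from $x^0$ satisfies
\[
x^{m_0}(t)\le x(t)\le x^{M_0}(t)\quad\text{for all }t\ge0 .
\]
The consensus values of these trajectories form exactly the interval $[c(m_0),c(M_0)]$, and each equals $c(\theta)$ for some $\theta$. The worst settling time is
\[
\max\{M_0-c(m_0),\ c(M_0)-m_0\}/\alpha .
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix Section \ref{pf:any}.\end{proof}

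\begin{remark}
Theorem \ref{thm:any} answers the question about non-measurable signals in \cite{up} when the protocol is understood as the limit of sampled communication. The guarantee holds whether or not such signals exist. Under Assumption \ref{as:g}, fast switching, adaptivity and sending different values to different neighbors produce no consensus value beyond those of a constant broadcast.
\end{remark}

\section{Examples}
\label{sec:ex}

\emph{Four agents.} Take $K_4$ with one adversary, $F=1$, $\alpha=1$, $g(x)=x$ and $x^0=(0,1,3)$. For $\theta=0$, agents 1 and 2 meet at $1/2$ at time $1/2$. They then form a set that is both capped and floored, so they rest until agent 3 arrives at time $5/2$. For $\theta=3$, agents 2 and 3 meet at $2$ at time $1$, and agent 1 arrives at time $2$. By Theorem \ref{thm:any}, the attainable consensus values are exactly $[1/2,2]$ and the worst settling time is $5/2$. This is the network of Proposition \ref{prop:fail}(c).

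\emph{The fault-free signum protocol.} Let $h_i=\sum_jw_{ij}(x_j-x_i)$ with constant nonnegative weights. Consider the Markov chain that moves from $i$ to $j$ with probability proportional to $w_{ij}$, and stays at $i$ if all these weights vanish. Fix a time and let $Z=\{i:h_i=0\}$.

The derivative of a Lipschitz function vanishes a.e.\ on its zero set. Hence, at almost every time, $\dot x$ is harmonic for the chain on $Z$. On a recurrent class contained in $Z$, the vector $x$ is harmonic and therefore constant. Such a class is capped and floored, so its velocity is zero. It follows that
\[
\dot x_i=\alpha\,\mathbb E_i\big[\sign(h_J)\big]\quad\text{a.e.},
\]
where $J$ is the first agent outside $Z$ visited by the chain started at $i$, and the sign is read as $0$ if there is none.

\section{Conclusion}
\label{sec:concl}

One condition on groups of coincident agents makes signum-based resilient consensus well posed, provided the output map has a positive, locally Lipschitz derivative. The resulting comparison principle identifies the limit of non-overshooting implementations and reduces the worst-case analysis of the FTRC-P to two constant attacks. We have not obtained a rate of convergence in $\eps$. Vector states, higher-order dynamics and discontinuous output maps are also left open.

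\section{APPENDIX}

\subsection{Proof of Proposition \ref{prop:fail}}
\label{pf:fail}

We first describe a configuration that is also used for Theorem \ref{thm:sharp}. On $K_5$ with $F=1$ and $\alpha=1$, let agent 5 be the adversary and let $x(0)=(0,0,1,-1)$. Write $a^i$ for $a^i_5$, and suppose $a^1,a^2\in[g(-1/4),g(1/4)]$. For $t<1/4$, agents 1 and 2 discard exactly the values of agents 3 and 4. Thus, along any path,
\begin{equation}\label{eq:gadget}
\begin{aligned}
h_1&=g(x_2)+a^1-2g(x_1),\\
h_2&=g(x_1)+a^2-2g(x_2).
\end{aligned}
\end{equation}

(a) Take $a^2=-1/4$ and $a^1=a^3=a^4=0$. For $t<1/12$ we have $h_2<0$, so a Carath\'eodory solution has $x_2=-t$. Then $h_1(0)=0$ and $\dot h_1=-1-2\sign(h_1)$ a.e. The function $|h_1|$ decreases wherever it is positive, so $h_1\equiv0$. But then $\dot h_1=-1$ a.e., a contradiction.

(b) Let the adversary send $-1-t$. Near the given path this value is the smallest and is discarded. On the open set where $x_1<x_2<x_3<x_4$ and $x_1+x_3<2x_2$, the velocity is $(1,-1,-1,-1)$. This set and its images under permutations meet every neighborhood of every consensus state. The average $-\one/2$ of the permuted velocities therefore lies in the Filippov set along the path.

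(c) Let the adversary send $m_0-1-t$. This stays at least $1$ below every state and is discarded. If the three normal states are distinct, the lowest agent has velocity $1$ and the other two have velocity $-1$. Ties form a null set, so the components of every Filippov velocity sum to $-1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:comp}}
\label{pf:comp}

Put $z_i=g(x_i)$, $\zeta_i=g(y_i)$ and $\delta=\max_{i\in\N}(z_i-\zeta_i)$. The function $\delta$ is Lipschitz on $[0,T]$. Fix $t\in(0,T)$ with $\delta(t)>\eta$. After excluding a null set, we may assume that $\delta$, $x$ and $y$ are differentiable at $t$, and that the conditions of Definition \ref{def:adm} and the bound on $a-b$ hold at $t$. Let
\[
I=\{i\in\N: z_i-\zeta_i=\delta\}.
\]

\emph{Claim: some $i\in I$ has $\dot x_i\le\dot y_i$.} Suppose instead that $\dot x_i>\dot y_i$ for all $i\in I$. Let $d^i$ and $e^i$ be the vectors \eqref{eq:d} for $(x,a)$ and $(y,b)$, and let $h_i^x$ and $h_i^y$ be the corresponding sums \eqref{eq:h}.

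\emph{Step 1: the active selectors agree on $I$.} For $i\in I$ and $j\in\J_i$, the definition of $\delta$ and the inequality $\delta>\eta$ give
\begin{equation}\label{eq:de}
d^i_j\le e^i_j,\quad\text{with equality if and only if }j\in I.
\end{equation}
Hence $p(d^i)\le p(e^i)$ for every selector $p$. Since $\dot x_i>\dot y_i\ge-\alpha$, condition (S1) gives $h_i^x\ge0$. Since $\dot y_i<\alpha$, the mirrored condition gives $h_i^y\le0$. Therefore $h_i^x=h_i^y=0$, and $p(d^i)=p(e^i)$ for every active $p$.

\emph{Step 2: each selected value is attained in $I$.} Let $i\in I$, let $p$ be active for $i$, and put $c=p(d^i)=p(e^i)$. By \eqref{eq:dec}, the set $\{j:d^i_j\ge c\}$ is decisive and $\{j:e^i_j>c\}$ is not. The first set is therefore not contained in the second, so some $j$ has $d^i_j\ge c\ge e^i_j$. By \eqref{eq:de}, $j\in I$ and $c=z_j-z_i$.

\emph{Step 3: the highest members of $I$.} Let $S$ be the set of members of $I$ with the largest value of $z_i$. Its members have equal states in $x$. They also have equal states in $y$, because $\zeta_i=z_i-\delta$ on $I$.

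Let $i\in S$. By Step 2, $p(d^i)\le0$ for every active $p$. Since $h_i^x=0$, it follows that
\begin{equation}\label{eq:zero}
p(d^i)=p(e^i)=0\quad\text{for every active }p.
\end{equation}
Every $j\in\J_i$ that lies in $I\setminus S$ has $d^i_j<0$. Hence any $j\in\J_i\setminus S$ with $d^i_j\ge0$ lies outside $I$, and \eqref{eq:de} gives
\begin{equation}\label{eq:incl}
\{j\in\J_i\setminus S:d^i_j\ge0\}\subseteq\{j:e^i_j>0\}.
\end{equation}

By \eqref{eq:dec} and \eqref{eq:zero}, the right side of \eqref{eq:incl} is not decisive for any active $p$. Neither is the left side, so $S$ is capped for $(x,a)$.

By \eqref{eq:dec} and \eqref{eq:zero} again, $\{j:d^i_j\ge0\}$ is decisive for every active $p$. By \eqref{eq:incl}, this set is contained in $(S\cap\J_i)\cup\{j:e^i_j>0\}$. So $S$ is floored for $(y,b)$.

Consequently $\dot x_i\le0\le\dot y_i$ for $i\in S$. This contradiction proves the claim.

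Take $i$ as in the claim and write $\gamma=g'\circ g^{-1}>0$. Since $z_i-\zeta_i\le\delta$ with equality at $t$,
\[
\dot\delta=\gamma(z_i)\dot x_i-\gamma(\zeta_i)\dot y_i
\le\big(\gamma(z_i)-\gamma(\zeta_i)\big)\dot y_i\le\alpha L\delta .
\]
The Lipschitz function $\rho=\max\{\delta,\eta\}$ thus satisfies $\dot\rho\le\alpha L\rho$ a.e.\ on $\{\rho>\eta\}$. It satisfies $\dot\rho=0$ a.e.\ on $\{\rho=\eta\}$, and $\rho(0)=\eta$. Gronwall's inequality gives \eqref{eq:comp}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:limit}}
\label{pf:limit}

For an $\eps$-implementation $x$ and a nonempty $S\subseteq\N$, define the $\alpha$-Lipschitz function
\[
R_S(t)=\max\{x_i(s): i\in S,\ t-\eps\le s\le t\}.
\]

\begin{lemma}\label{lem:R}
For almost every $t$ with $\dot R_S(t)>0$, there is $i\in S$ with $x_i(t)=R_S(t)$ such that $\{j\in\J_i\setminus S:\tilde d^i_j>0\}$ is decisive for some active selector.

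In particular, for the FTRC-P with $\A$ $F$-local, $R_\N$ is nonincreasing and all states remain in $[m_0,M_0]$.
\end{lemma}

\begin{proof}
Take $t>0$ at which $R_S$ and $x$ are differentiable, (I2) holds, and $\dot R_S(t)>0$. If the maximum defining $R_S(t)$ were attained at some $s<t$, then $R_S(t')\ge R_S(t)$ for all $t'\in[s,t]$, contradicting $\dot R_S(t)>0$. Hence $R_S(t)=x_i(t)$ for some $i\in S$. Since $x_i\le R_S$, we get $\dot x_i(t)=\dot R_S(t)>0$.

By (I2) and \eqref{eq:dec}, the set $\{j:\tilde d^i_j>0\}$ is decisive for some active selector. It contains no member of $S$, because $x_j(s_j)\le R_S(t)=x_i(t)$ for $j\in S\cap\V_i$, and $\tilde d^i_i=0$.

For the FTRC-P and $S=\N$, such a set would consist of at least $F+1$ adversarial in-neighbors of $i$. This is impossible, so $R_\N$ is nonincreasing, with $R_\N(0)=M_0$. The lower bound follows by reflection.
\end{proof}

We also need an elementary fact. If $\alpha$-Lipschitz functions $f_k$ converge locally uniformly to $f$, then
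\begin{equation}\label{eq:fatou}
\dot f\le\limsup_k\dot f_k\quad\text{a.e.}
\end{equation}
Indeed, Fatou's lemma gives $f(t+s)-f(t)\le\int_t^{t+s}\limsup_k\dot f_k$, and \eqref{eq:fatou} follows by Lebesgue differentiation.

We now prove Lemma \ref{lem:limit}. Let $R^k_S$ be the function $R_S$ for $x^k$. It converges locally uniformly to $\max_{i\in S}x_i$. Fix $t>0$ outside a null set, chosen so that:
\begin{itemize}
\item all the functions $x^k_i$, $R^k_S$ and their limits are differentiable at $t$ and satisfy \eqref{eq:fatou} there;
\item Definition \ref{def:impl} and Lemma \ref{lem:R} apply at $t$ for all $k$ and $S$;
\item $\limsup_k a^k(t)\le a(t)$.
\end{itemize}
Let $d^i$ be the vector \eqref{eq:d} for $(x,a)$ at $t$, and let $\tilde d^{i,k}$ be the vector of Definition \ref{def:impl} for $x^k$. Since $g$ is continuous,
\begin{equation}\label{eq:limsup}
\limsup_k\tilde d^{i,k}_j\le d^i_j\quad\text{for all }i\in\N,\ j\in\J_i .
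\end{equation}

Suppose $h_i<0$. Selectors are continuous and nondecreasing, so \eqref{eq:limsup} gives $\tilde h^k_i<-\eps_k$ for large $k$. By (I1), $\dot x^k_i\le-\alpha+\eps_k$. Then \eqref{eq:fatou} gives $\dot x_i=-\alpha$, which is (S1).

Suppose $S$ is capped. By \eqref{eq:limsup}, for large $k$ and all $i\in S$,
\[
\{j\in\J_i\setminus S:\tilde d^{i,k}_j>0\}\subseteq\{j\in\J_i\setminus S:d^i_j\ge0\}.
\]
The right side is not decisive for any active selector, so Lemma \ref{lem:R} gives $\dot R^k_S(t)\le0$. By \eqref{eq:fatou}, $\max_{i\in S}x_i$ has nonpositive derivative at $t$. Every member of $S$ attains this maximum at $t$ and so has the same derivative. This is (S2). The statement for supersolutions follows by reflection. \hfill$\square$

\subsection{Proofs of Theorem \ref{thm:wp} and Corollary \ref{cor:slide}}
\label{pf:wp}

Take boundary-layer implementations from $x^0$ with signal $a$ and $\eps_k\to0$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly. Its limit is admissible by Lemma \ref{lem:limit}. This proves existence.

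Part (a) follows from Theorem \ref{thm:comp}, applied in both directions for uniqueness and continuity. When $g(x)=x$ we may take $L=0$.

For (b), every subsequence has a further subsequence along which the paths converge locally uniformly and the signals converge a.e. Its limit is admissible for $(x^0,a)$ by Lemma \ref{lem:limit}, and so equals $x$. Hence the whole sequence converges to $x$. \hfill$\square$

For the corollary, let $f$ be any of the finitely many functions $h_i$, $d^i_j$ and $x_j-x_i$ of the state. Each is built from affine functions by sums, maxima and minima. There is therefore $r>0$ such that, for each of them, $\xi\mapsto f(x^0+\xi)-f(x^0)$ is positively homogeneous on $\|\xi\|_\infty\le r$. Shrink $r$ so that every $f$ with $f(x^0)\neq0$ keeps its sign there.

Then $f(x^0+\xi)$ and $f(x^0+\lambda\xi)$ have the same sign for $\|\xi\|_\infty\le r$ and $0<\lambda\le1$. The conditions of Definition \ref{def:adm} depend on the state only through these signs. Put $t_0=r/\alpha$. If $x$ is the admissible solution from $x^0$, it follows that
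\[
t\mapsto x^0+\lambda^{-1}\big(x(\lambda t)-x^0\big)
\]
is also admissible on $[0,t_0]$. By Theorem \ref{thm:comp} it equals $x$. Evaluating at $t_0$ gives $x(\lambda t_0)=x^0+\lambda(x(t_0)-x^0)$ for all $\lambda\in(0,1]$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sharp}}
\label{pf:sharp}

After translating states and outputs and rescaling time, we may assume $\alpha=1$ and $g(0)=g'(0)=0$. Then $g(x)=\kappa x^q+o(|x|^q)$ with $\kappa>0$ and $q\ge3$ odd.

Use the configuration leading to \eqref{eq:gadget}, with $a^3=a^4=0$. We construct two paths $x$ and $y$ on a short interval $[0,t_0]$. In both, agent 3 is at $1-t$ and agent 4 is at $t-1$. These two agents satisfy \eqref{eq:sys}, since agent 3 receives only smaller values and agent 4 only larger ones.

For a large integer $k$, put $\lambda=2^{-k}$. Let $(i,j)=(1,2)$ if $k$ is even and $(i,j)=(2,1)$ if $k$ is odd. At time $t=\lambda(9+s)$, define the states as $\lambda$ times the following entries:
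\[
\begin{array}{c|cc|cc}
 & y_i & x_i & y_j & x_j\\ \hline
0\le s\le3 & 1+s & 5+s & -1-s & 1+s\\
3\le s\le9 & 7-s & 11-s & s-7 & 1+s
\end{array}
\]
The two rows agree at $s=3$. The entries at $s=9$ are $(-2,2,2,10)$, which are twice the entries $(1,5,-1,1)$ at $s=0$ with $i$ and $j$ exchanged. The pieces on the intervals $[9\lambda,18\lambda]$ therefore join into two distinct $1$-Lipschitz paths. In both, agents 1 and 2 tend to $0$ as $t\to0$.

It remains to choose one signal that produces both paths. Whenever agent 1 or 2 moves in the same direction in both paths, send it $g(1/4)$ if that direction is up and $g(-1/4)$ if it is down. For small $t_0$, this term determines the sign in \eqref{eq:gadget} for both paths.

The only other case is agent $j$ with $0<s<3$, where we need $h_j^x>0>h_j^y$. The difference
\begin{align*}
h_j^x-h_j^y&=g(x_i)-g(y_i)-2\big(g(x_j)-g(y_j)\big)\\
&=\kappa\lambda^q\big[(5+s)^q-5(1+s)^q+o(1)\big]
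\end{align*}
does not depend on the signal, and the error term is uniform in $s$ as $\lambda\to0$. Since $5+s\ge2(1+s)$ and $2^q\ge8$, the difference is positive for small $\lambda$. Choose $a^j(t)$ so that $h_j^x=-h_j^y$. This value is $O(\lambda^q)$, so it lies in the range required for \eqref{eq:gadget}, and it gives the desired signs.

The signal is bounded and has countably many discontinuities, so it is measurable. Both paths are Carath\'eodory solutions on $[0,t_0]$, and hence admissible there. Set the signal to zero after $t_0$, and continue both paths using the existence part of Theorem \ref{thm:wp}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:time}}
\label{pf:time}

(a) Write $M(t)$ and $m(t)$ for the extreme states, and let $S_M=\{i\in\N:x_i=M\}$. At almost every time, $\dot M=\dot x_i$ for all $i\in S_M$. Values of at least $g(M)$ from outside $S_M$ come only from adversaries. Hence $S_M$ is capped whatever the signal is, and $\dot M\le0$ a.e. By reflection, $\dot m\ge0$ a.e.

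Define the $\alpha$-Lipschitz functions
\[
\mu=\max_{Q\text{ closed}}\ \min_{i\in Q}x_i,\qquad
\nu=\min_{Q\text{ closed}}\ \max_{i\in Q}x_i .
\]
They are well defined because $\N$ is closed. Condition \eqref{eq:C} gives $m\le\mu\le\nu\le M$.

If $M>\mu$, then $S_M$ is not closed. Some $i\in S_M$ therefore has at least $F+1$ negative entries in $d^i$. It has at most $F$ positive entries, so $h_i<0$. By (S1),
\begin{equation}\label{eq:full}
\dot M=-\alpha\quad\text{a.e.\ on }\{M>\mu\}.
\end{equation}
Since $\dot\mu\ge-\alpha$, the nonnegative function $M-\mu$ has nonpositive derivative a.e.\ where it is positive. It is therefore nonincreasing.

Let $T_M$ be the first time at which $M=\mu$. This time is finite by \eqref{eq:full}, because $M\ge m_0$. We have $M(t)=M_0-\alpha t$ for $t\le T_M$, and $M=\mu$ for $t\ge T_M$. By reflection there is a finite $T_m$ with $m(t)=m_0+\alpha t$ and $m<\nu$ for $t<T_m$, and $m=\nu$ for $t\ge T_m$.

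Put $T=\max\{T_M,T_m\}$. For $t<T$, either $M>\mu\ge m$ or $m<\nu\le M$, so $V>0$. For $t\ge T$ we have $M=\mu\le\nu=m$, so the agents agree. Their common value $c$ is constant, since $M$ is nonincreasing and $m$ is nondecreasing.

One of the two extremes moves at speed $\alpha$ throughout $[0,T]$. This gives $V\le V_0-\alpha t$ on that interval, and it shows that one of $M_0-c$ and $c-m_0$ equals $\alpha T$. Both are at most $\alpha T$ by the speed limit, which proves \eqref{eq:T}.

(b) Let $Q_1$ and $Q_2$ be disjoint closed sets. Start $Q_1$ at $0$ and all other normal agents at $1$. Let the adversaries send $g(0)$ to members of $Q_1$ and $g(1)$ to all others.

In any implementation the states remain in $[0,1]$ by Lemma \ref{lem:R}. Thus no member of $Q_1$ receives an adversarial value above its own. Since $Q_1$ is closed, each member receives at most $F$ larger values from outside $Q_1$. By Lemma \ref{lem:R}, $R_{Q_1}$ is nonincreasing, so $Q_1$ stays at $0$. Likewise $Q_2$ stays at $1$. A limit of boundary-layer implementations is then an admissible solution with $V\equiv1$. \hfill$\square$

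\subsection{Proof of Theorem \ref{thm:any}}
\label{pf:any}

Consider an implementation with initial range $[m',M']$. By Lemma \ref{lem:R}, all normal outputs, including delayed ones, lie in $G=[g(m'),g(M')]$. Let $\tilde z=\tilde d^i+g(x_i)\one$ be the vector of values used by agent $i$. At most $F$ of its entries lie outside $G$, and its own entry lies in $G$. Hence $p(\tilde z)\in G$ for every selector in \eqref{eq:ftrc}.

Selectors commute with the projection of $\R$ onto $G$. Projecting the signal onto $G$ therefore changes none of the numbers $p(\tilde d^i)=p(\tilde z)-g(x_i)$. So we may assume that the signal of each implementation takes values in its interval $G$. Lemma \ref{lem:limit} now gives the following statement:
\begin{itemize}
\item[$(*)$] Every limit trajectory from $x^0$ is a subsolution for the constant signal $g(M_0)$ and a supersolution for the constant signal $g(m_0)$.
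\end{itemize}

(a) The first assertion follows from $(*)$ and Theorem \ref{thm:time}(a). Invariance of $[m_0,M_0]^\N$ is part of Lemma \ref{lem:R}.

Suppose the bound on $V$ fails for some $\eta>0$ along $\eps_k$-implementations $x^k$ with $\eps_k\to0$. Pass to a subsequence converging to a limit trajectory $x$, and put $T_1=V_0/\alpha+1$. Since $V(x(t))\le\max\{V_0-\alpha t,0\}$, uniform convergence gives the required bound on $[0,T_1]$ for large $k$.

For $t\ge T_1$, Lemma \ref{lem:R} and its reflection confine all states of $x^k(t)$ to the range of the states on $[T_1-\eps_k,T_1]$. The length of this range tends to $V(x(T_1))=0$. The bound therefore holds for all $t$ when $k$ is large, a contradiction.

(b) The inequalities $x^{m_0}\le x\le x^{M_0}$ follow from $(*)$ and Theorem \ref{thm:comp} with $\eta=0$. Hence every consensus value lies in $[c(m_0),c(M_0)]$.

Each $x^\theta$ is a limit trajectory by Theorem \ref{thm:wp}(b). Its consensus value $c(\theta)=x^\theta_i(V_0/\alpha)$ is continuous in $\theta$ by \eqref{eq:comp}, so it takes every value in that interval. Maximizing \eqref{eq:T} over the interval gives the worst settling time. \hfill$\square$

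\end{document}
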